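\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand\mypar[1]{\medskip\noindent\textbf{#1}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\rv{\mathrm{rev}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{How inexact can the gradients be?\\
Sharp dimension-free convergence thresholds for\\
relatively inexact gradient descent\\ on smooth convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent on smooth convex functions when the $k$-th gradient
carries a relative error of at most $\delta_k<1$. Every fixed error level below
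one is known to be tolerable, and we determine how fast the levels may approach
one. Let the normalized stepsizes be bounded away from zero and at most
$\frac{3+\delta_k}{2(1+\delta_k)}$, and let $\bar\delta_n$ be the mean of the
first $n$ levels. We prove that the objective values tend to the minimum, for
every smooth convex function with a minimizer on a Hilbert space, if and only if
$\sum_n \sqrt{1-\bar\delta_n}/n=\infty$. One fixed quadratic is a
counterexample whenever the series converges. The critical scale is therefore
$1-\delta_k\approx 1/\log^2k$, far from the scale $1/k$ of the classical
Zoutendijk condition. The criterion comes from upper and lower bounds on the
worst case after $N$ steps, and reversing time gives such bounds for the last
gradient norm. For nondecreasing levels, no stepsize rule moves the threshold
for the objective values. Finally, some deterministic method that knows the
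levels has a vanishing worst-case error if and only if
$\sum_k(1-\delta_k)=\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setup}

The problem of interest is
\[
  \min_{x\in\mathcal X} f(x),
\]
where $\mathcal X$ is a real Hilbert space, for instance $\mathbb R^d$ with $d$
arbitrary. The function $f$ is convex, has an $L$-Lipschitz gradient, and
attains its minimum $f_*$ at some point $x_*$. The constant $L$ is known. At
iteration $k$ we have access to a vector $d_k$ with
\begin{equation}\label{eq:error}
  \|d_k-\nabla f(x_k)\|\le\delta_k\|\nabla f(x_k)\|,\qquad \delta_k\in[0,1).
\end{equation}
We call such a vector \emph{admissible}, and we call $\delta_k$ the
\emph{level} of inexactness.

\subsection{Relative inexactness close to one}

\mypar{Motivation.}
Vernimmen and Glineur \cite{VG} proved that, for every constant level
$\delta<1$ and a suitable stepsize, the smallest gradient norm along the
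iterates of gradient descent tends to zero. At $\delta=1$ the vector $d_k=0$
would be admissible, and nothing can be guaranteed. The limit of their result
thus lies among the sequences $(\delta_k)$ that come arbitrarily close to one.
Such sequences describe a gradient surrogate whose quality decays during the
run, or a scheme that pays for an accurate gradient more and more rarely.

\mypar{The expected answer.}
The rate of \cite{VG} for short steps depends on the data through
$Nh(1-\delta)$. This suggests the condition $\sum_k(1-\delta_k)=\infty$. Since
the largest angle $\vartheta_k$ between $d_k$ and $\nabla f(x_k)$ allowed by
\eqref{eq:error} has $\cos^2\vartheta_k=1-\delta_k^2$, this is Zoutendijk's
condition $\sum_k\cos^2\vartheta_k=\infty$ \cite{Zoutendijk}. It does produce
small gradients. We show that it is far too weak to make gradient descent
minimize $f$.

\mypar{Previous work.}
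For a constant level, tight rates on strongly convex functions were obtained in
\cite{dKGT}. The convex case is treated in \cite{VG}, and a bivariate worst case
for one step is constructed in \cite{Zhao}. Long steps and momentum are examined
numerically in \cite{VG2}. A different method, with objective error
$O(L\|x_0-x_*\|^2/((1-\delta)N))$ for every constant $\delta<1$, is reported in
\cite[Table~18]{LongTails}. Lower bounds for linear-span methods on strongly
convex quadratics are given in \cite{VasinGasnikov}. We know of no earlier
necessary and sufficient condition on varying levels in the smooth convex
setting.

The closest precedent comes from approximation theory. A weak greedy algorithm
may select, at step $k$, a dictionary element whose correlation with the
residual is only a fraction $t_k$ of the best one. Temlyakov \cite{T00} showed
that $\sum_kt_k/k=\infty$ ensures convergence, Livshitz and Temlyakov \cite{LT}
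proved necessity for monotone sequences, and Temlyakov \cite{T02} found a
criterion for all sequences. Our condition has the same shape, with
$t_k=\sqrt{1-\delta_k^2}$, and block sums like \eqref{eq:blocks} below appear in
that literature. We borrow two ideas from it. One is to bound a distance by a
sum of square-summable increments, which goes back to Jones \cite{Jones}. The
other is to stall an algorithm by passing its residual from one coordinate to
the next. Those results concern a squared norm and a dictionary designed by the
adversary, so they do not apply directly to the model \eqref{eq:error}.

\subsection{Contributions}

\mypar{Relatively inexact gradient descent.}
We analyze the method of \cite{VG}, with levels and stepsizes that may vary.

\begin{algorithm}[H]
\caption{Gradient descent with levels $\delta_k$ and normalized stepsizes $h_k$}
\label{alg}
\begin{algorithmic}[1]
\State Start from $x_0\in\mathcal X$
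\For{$k=0,1,2,\dots$}
  \State Receive any $d_k$ satisfying \eqref{eq:error}
  \State $x_{k+1}=x_k-\frac{h_k}{L}d_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent Except in Section~\ref{sec:other}, the stepsizes are fixed in advance
and satisfy
\begin{equation}\label{eq:range}
  0<h_k\le\frac{3+\delta_k}{2(1+\delta_k)}.
\end{equation}
This range contains $(0,1]$. It also contains the left and intermediate regimes
of \cite{VG}, up to and including the stepsize
$\frac{3\delta+2-\sqrt{4-3\delta^2}}{2\delta(1+\delta)}$ recommended there,
because $2-\delta^2\le\sqrt{4-3\delta^2}$.

\mypar{Type of convergence analysis.}
Given the levels and stepsizes, let $\omega_N$, $\sigma_N$ and $\beta_N$ be the
smallest constants such that
\begin{align*}
  f(x_N)-f_*&\le\omega_N\,L\|x_0-x_*\|^2,\\
  \tfrac1L\|\nabla f(x_N)\|^2&\le\sigma_N\,(f(x_0)-f_*),\\
  \tfrac1L\min_{0\le k\le N}\|\nabla f(x_k)\|^2&\le\beta_N\,(f(x_0)-f_*)
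\end{align*}
for all $\mathcal X$, $f$, $x_0$ and admissible directions. Our point of
comparison is the following result.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{VG}}, left regime]
For a constant level $\delta\in(0,1)$ and a constant stepsize
$0<h<\frac{3}{2(1+\delta)}$, Algorithm~\ref{alg} satisfies the tight bound
\[
 \tfrac1L\min_{1\le k\le N}\|\nabla f(x_k)\|^2
 \le\frac{f(x_0)-f_*}{Nh(1-\delta)+\frac12}.
\]
\end{theorem}

\mypar{Main theorem.}
The rates $\omega_N$ and $\sigma_N$ are governed by a much smaller quantity.

\begin{definition}
Let
\[
 T_n=1+\sum_{k<n}h_k,\qquad A_n=\sum_{k<n}h_k(1-\delta_k^2),\qquad
 H_N=\sum_{n=1}^{N}h_{n-1}\frac{\sqrt{A_n}}{T_n^{3/2}}.
\]
For finite $N$, let $H_N^{\rv}$ be the same quantity for the reversed list
$(h_{N-1},\delta_{N-1}),\dots,(h_0,\delta_0)$.
\end{definition}

\noindent The counterexample is always the $1$-smooth quadratic
\begin{equation}\label{eq:q}
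  q(x)=\frac12\sum_{i\ge0}2^{-i}\bigl(x^{(i)}\bigr)^2,\qquad x\in\ell^2,
\end{equation}
whose only minimizer is the origin.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all levels
$\delta_k\in[0,1)$, all stepsizes satisfying \eqref{eq:range} and all $N\ge1$,
\[
 c\,e^{-CH_N}\le\omega_N\le C\,e^{-cH_N},\qquad
 c\,e^{-CH_N^{\rv}}\le\sigma_N\le C\,e^{-cH_N^{\rv}}.
\]
The lower bounds hold already for $q$ restricted to at most $1+\log_4T_N$
coordinates. Moreover, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $H_\infty=\infty$;
\item[(b)] $\omega_N\to0$;
\item[(c)] $f(x_k)\to f_*$ for all $\mathcal X$, $f$, $x_0$ and admissible
directions;
\item[(d)] for $f=q$ and $L=1$, we have $q(x_k)\to0$ for all $x_0$ and
admissible directions.
\end{enumerate}
\end{theorem}

\noindent No monotonicity or regularity of the levels is assumed. When they are
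nondecreasing, our results take the form of Table~\ref{tab}.

\begin{table}[H]
\centering
\begin{tabular}{llll}
\toprule
Goal & Method & Holds if and only if & Result\\
\midrule
$\beta_N\to0$ & Algorithm~\ref{alg} & $\sum_k(1-\delta_k)=\infty$
 & Cor.~\ref{cor}\\
$\sigma_N\to0$ & Algorithm~\ref{alg} & $(1-\delta_k)\log^2k\to\infty$
 & Cor.~\ref{cor}\\
$\omega_N\to0$ & Algorithm~\ref{alg} & $\sum_k\sqrt{1-\delta_k}/k=\infty$
 & Cor.~\ref{cor}\\
$\omega_N\to0$ & some stepsize rule & $\sum_k\sqrt{1-\delta_k}/k=\infty$
 & Thm.~\ref{thm:rule}\\
$\omega_N\to0$ & some deterministic method & $\sum_k(1-\delta_k)=\infty$
 & Thm.~\ref{thm:any}\\
\bottomrule
\end{tabular}
\caption{Thresholds for nondecreasing levels. The first three rows assume
\eqref{eq:range} and $\inf_kh_k>0$. The first row is the classical condition.
In the last two rows, $\omega_N$ is the worst case of the method considered.}
\label{tab}
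\end{table}

\subsection{Performance estimation}

The quantities $\omega_N$, $\sigma_N$ and $\beta_N$ are values of performance
estimation problems \cite{DT,THG}. We bound them analytically and use no
numerical computation. Replacing $f$ by $f/L$, we take $L=1$ in all proofs. We
write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and
\[
  t_k=\sqrt{1-\delta_k^2}.
\]
Squaring \eqref{eq:error} shows that it is equivalent to
\begin{equation}\label{eq:error2}
  2\ip{g_k}{d_k}\ge\|d_k\|^2+t_k^2\|g_k\|^2.
\end{equation}
Every $1$-smooth convex function satisfies the interpolation inequality
(see \cite{THG}, and \cite[Theorem 18.15]{BC} for Hilbert spaces)
\begin{equation}\label{eq:int}\tag{INT}
 f(z)\ge f(x)+\ip{\nabla f(x)}{z-x}+\tfrac12\|\nabla f(z)-\nabla f(x)\|^2.
\end{equation}
Adding it to its copy with $x$ and $z$ exchanged shows that the map
\[
  u(x)=x-\nabla f(x)
\]
is nonexpansive. We set $u_k=u(x_k)$.

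\subsection{Paper organization}

Section~\ref{sec:one} contains the one-step estimates. Section~\ref{sec:several}
turns them into upper and lower bounds for several steps and proves
Theorem~\ref{thm:main}. Section~\ref{sec:other} treats arbitrary stepsize rules
and arbitrary deterministic methods, and Section~\ref{sec:conclusion} concludes.

\section{One step with a large relative error}\label{sec:one}

\subsection{Guaranteed decrease}

The first lemma charges the objective both for the size of the gradient and for
the distance traveled. Measuring that distance with $u_k$ instead of $x_k$ lets
us cover the stepsizes $h_k\ge1$.

\begin{lemma}\label{lem:descent}
Under \eqref{eq:range},
\[
 f_k-f_{k+1}\ge\frac{h_kt_k^2}{4}\|g_k\|^2+\frac{\|u_{k+1}-u_k\|^2}{2h_k}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$ from $h$, $\delta$, $t$, $d$ and $g$. Let
$w=u_k-u_{k+1}=hd-(g-g_{k+1})$. By \eqref{eq:int} and then \eqref{eq:error2},
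\begin{align*}
 f_k-f_{k+1}&\ge h\ip{g_{k+1}}{d}+\tfrac12\|g-g_{k+1}\|^2
 =h\ip gd-\tfrac{h^2}{2}\|d\|^2+\tfrac12\|w\|^2\\
 &\ge\tfrac{ht^2}{2}\|g\|^2+\tfrac{h(1-h)}2\|d\|^2+\tfrac12\|w\|^2.
\end{align*}
If $h\le1$, nonexpansiveness gives $h\|d\|\ge\|w\|$, so the last two terms sum
to at least $\|w\|^2/(2h)$. If $h>1$, then $h-1\le\frac{1-\delta}{2(1+\delta)}$
and $\|d\|\le(1+\delta)\|g\|$. Hence $(h-1)\|d\|^2\le t^2\|g\|^2/2$, and the
claim follows since $\frac12\ge\frac1{2h}$.
\end{proof}

The second lemma shows that the gradient can be small at a high objective value
only far from a reference point.

\begin{lemma}\label{lem:gradient}
Let $x,z\in\mathcal X$ and suppose that
$\varphi=f(x)-f(z)+\frac12\|\nabla f(z)\|^2>0$. Then
\[
 \|\nabla f(x)\|^2\ge\frac{\varphi}{s^2},\qquad\text{where}\quad
 s=1+\frac{\|u(x)-u(z)\|}{\sqrt\varphi}.
\]
\end{lemma}

\begin{proof}
With $g=\nabla f(x)$, inequality \eqref{eq:int} rearranges to
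$\varphi\le\ip g{u(x)-u(z)}+\frac12\|g\|^2$. If $\|g\|<\sqrt\varphi/s$, the
right-hand side is less than
$\varphi\bigl(\frac{s-1}{s}+\frac1{2s^2}\bigr)<\varphi$, a contradiction.
\end{proof}

\subsection{Errors that rotate the iterate}

We say that the error is \emph{linear} if $d_k=(I+E_k)g_k$ for an operator with
$\|E_k\|\le\delta_k$. Such a direction is admissible. For a quadratic with
diagonal Hessian $B^2$, where $B$ has positive diagonal, we call the entries of
$y=Bx$ the \emph{amplitudes} of $x$. The objective value is $\frac12\|y\|^2$, so
a rotation of the amplitudes makes no progress.

\begin{lemma}\label{lem:rotate}
Let $f(\xi,\eta)=\frac12(\lambda\xi^2+\mu\eta^2)$ with $0<\mu\le\lambda\le1$.
Consider a step of size $h>0$ and level $\delta$. Let $0\le b\le\delta$ and
$a=1-\delta^2+b^2$. There is a linear error for which the step is
\begin{equation}\label{eq:plane}
 \xi^+=(1-ha\lambda)\xi-hb\mu\eta,\qquad
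 \eta^+=(1-ha\mu)\eta+hb\lambda\xi.
\end{equation}
Its action on the amplitudes differs from the rotation by the angle
$\theta=hb\sqrt{\lambda\mu}$ by at most $ha\lambda+\theta^2/2$ in operator norm.
\end{lemma}

\begin{proof}
Take $E=\left(\begin{smallmatrix}a-1&b\\-b&a-1\end{smallmatrix}\right)$, which
gives \eqref{eq:plane}. Since $0\le a\le1$,
\[
 \|E\|^2=(1-a)^2+b^2\le1-a+b^2=\delta^2.
\]
The amplitudes $(\sqrt\lambda\,\xi,\sqrt\mu\,\eta)$ are multiplied by
\[
 \begin{pmatrix}1&-\theta\\ \theta&1\end{pmatrix}
 -ha\begin{pmatrix}\lambda&0\\0&\mu\end{pmatrix}.
\]
The last claim follows from $|1+i\theta-e^{i\theta}|\le\theta^2/2$.
\end{proof}

\begin{remark}
The angle is of first order in $b$, while the loss is of second order in $b$
and in $\sqrt{1-\delta^2}$. When $\delta$ is close to one, many such steps can
therefore move nearly all of the objective value to a flatter coordinate, where
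it decays more slowly. The lower bound repeats this operation.
\end{remark}

\section{Bounds for several steps}\label{sec:several}

Let $N$ be finite or infinite. We group the iterations into blocks and set
\begin{equation}\label{eq:blocks}
 I_j=\{k<N:4^j\le T_k<4^{j+1}\},\qquad
 \tau_j=\Bigl(4^{-j}\sum_{k\in I_j}h_kt_k^2\Bigr)^{1/2},\qquad
 D=\sum_j\tau_j.
\end{equation}
Since $h_k\le2$, the nonempty blocks are those with $0\le j\le J$, for some
$J\le\infty$. For the same reason,
\begin{equation}\label{eq:mass}
 \sum_{k\in I_j}h_k\le3\cdot4^j+2\le5\cdot4^j,\qquad\text{and}\qquad
 \sum_{k\in I_j}h_k\ge3\cdot4^j-2\ge4^j\quad\text{if }j<J.
\end{equation}
In particular $\tau_j\le\sqrt5$. For finite $N$, we write $D^{\rv}$ for the
value of $D$ on the reversed list.

\begin{lemma}\label{lem:HD}
We have $H_N/10\le D\le20H_N+5$.
\end{lemma}

\begin{proof}
Write $H_N=\sum_{k<N}h_k\sqrt{A_{k+1}}\,T_{k+1}^{-3/2}$. For $k\in I_j$ we have
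$\sqrt{A_{k+1}}\le\sum_{i\le j}2^i\tau_i$ and $T_{k+1}\ge4^j$. By
\eqref{eq:mass}, block $j$ contributes at most $5\sum_{i\le j}2^{i-j}\tau_i$.
Summing over $j$ gives $H_N\le10D$.

Now let $j+1<J$. For $k\in I_{j+1}$ we have $\sqrt{A_{k+1}}\ge2^j\tau_j$ and
$T_{k+1}\le18\cdot4^j$. Block $j+1$ thus contributes at least
$4\tau_j/18^{3/2}\ge\tau_j/20$. At most two indices $j$ are left out, and they
add at most $2\sqrt5<5$ to $D$.
\end{proof}

\subsection{Upper bounds on the rates}

Both upper bounds reduce to one scalar inequality. In it, $\ell_k$ stands for
the logarithmic decrease of the objective, and $S_k$ for a bound on the
normalized distance $s$ of Lemma~\ref{lem:gradient}.

\begin{lemma}\label{lem:scalar}
Let $N<\infty$, $S_0>0$ and $\ell_0,\dots,\ell_{N-1}\ge0$. Define
\[
 S_{k+1}=e^{\ell_k/2}\bigl(S_k+\sqrt{2h_k\ell_k}\bigr).
\]
If $h_kt_k^2\le4S_{k+1}^2\ell_k$ for all $k<N$, then
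\[
 D\le12\log(1+2S_0^2)+253\sum_{k<N}\ell_k.
\]
\end{lemma}

\begin{proof}
Let $\Lambda_j=\sum_{k\in I_j}\ell_k$, $z_j=4^{-j}S_{1+\max I_j}^2$ and
$z_{-1}=4S_0^2$. Iterating the recursion over $I_j$, and using the
Cauchy--Schwarz inequality with \eqref{eq:mass}, we obtain
\[
 \sqrt{z_j}\le e^{\Lambda_j/2}
 \Bigl(\tfrac12\sqrt{z_{j-1}}+\sqrt{10\Lambda_j}\Bigr).
\]
Therefore
\[
 1+z_j\le e^{\Lambda_j}\bigl(1+\tfrac12z_{j-1}+20\Lambda_j\bigr)
 \le e^{21\Lambda_j}\bigl(1+\tfrac12z_{j-1}\bigr).
\]
For $z\ge0$ we have
$\log(1+z)-\log(1+\frac z2)\ge\frac{z}{2(1+z)}\ge\frac14\min\{1,z\}$. Taking
logarithms and telescoping gives
\begin{equation}\label{eq:sumz}
 \sum_{j=0}^J\min\{1,z_j\}\le4\log(1+2S_0^2)+84\sum_{j=0}^J\Lambda_j.
\end{equation}
The sequence $(S_k)$ is nondecreasing, so the hypothesis yields
$\tau_j^2\le4z_j\Lambda_j$, and hence $\tau_j\le z_j+\Lambda_j$. Since also
$\tau_j\le3$, we have $\tau_j\le3\min\{1,z_j\}+\Lambda_j$. It remains to sum
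over $j$ and apply \eqref{eq:sumz}.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under \eqref{eq:range}, for every finite $N$,
\[
 \omega_N\le9\,e^{-D/253},\qquad\sigma_N\le6\,e^{-D^{\rv}/253}.
\]
\end{theorem}

\begin{proof}
Take $z=x_*$ for the first bound and $z=x_N$ for the second. Set
\[
 \varphi_k=f_k-f(z)+\tfrac12\|\nabla f(z)\|^2.
\]
This sequence is nonincreasing by Lemma~\ref{lem:descent}. We may assume
$\varphi_N>0$, as there is otherwise nothing to prove. Define
\[
 \ell_k=\log\frac{\varphi_k}{\varphi_{k+1}},\qquad
 s_k=1+\frac{\|u_k-u(z)\|}{\sqrt{\varphi_k}}.
\]
Since $f_k-f_{k+1}\le\varphi_k\ell_k$, Lemmas~\ref{lem:descent}
and~\ref{lem:gradient} give
\begin{equation}\label{eq:two}
 h_kt_k^2\le4s_k^2\ell_k,\qquad
 \|u_{k+1}-u_k\|\le\sqrt{2h_k\ell_k\varphi_k}.
\end{equation}

\emph{Objective value.} Let $R=\|x_0-x_*\|$. By \eqref{eq:two} and the triangle
inequality,
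\[
 s_{k+1}\le e^{\ell_k/2}\bigl(s_k+\sqrt{2h_k\ell_k}\bigr).
\]
With $S_0=s_0$ we thus have $s_k\le S_k\le S_{k+1}$, and
Lemma~\ref{lem:scalar} applies. From $\|u_0-x_*\|\le R$ and
$\varphi_0\le R^2/2$ we get $1+2s_0^2\le9R^2/\varphi_0$. Hence
$D\le253\log(9R^2/\varphi_N)$, which is the first bound.

\emph{Gradient norm.} Now $s_N=1$. Because $\varphi_k\ge\varphi_{k+1}$,
inequality \eqref{eq:two} gives $s_k\le s_{k+1}+\sqrt{2h_k\ell_k}$. Run the
recursion of Lemma~\ref{lem:scalar} on the reversed lists, with $S_0=1$. Then
$S_i\ge s_{N-i}$ for all $i$, so \eqref{eq:two} supplies the hypothesis of that
lemma. We obtain $D^{\rv}\le253\log(3\varphi_0/\varphi_N)$. Finally,
$\varphi_N=\frac12\|g_N\|^2$, and $\varphi_0\le f_0-f_*$ because
\eqref{eq:int} gives $f_N-f_*\ge\frac12\|g_N\|^2$.
\end{proof}

\subsection{Lower bounds on the rates}

We first combine the rotations of Lemma~\ref{lem:rotate} over one block.

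\begin{lemma}[Transfer between two coordinates]\label{lem:transfer}
Consider the quadratic of Lemma~\ref{lem:rotate} with $\lambda\le\frac14$. Let
$I$ be a finite set of consecutive iterations with $0<h_k\le2$. Suppose that,
for some $0<\zeta\le2^{-9}$,
\[
 \lambda\sum_{k\in I}h_kt_k^2\le\zeta,\qquad
 \lambda\sum_{k\in I}h_k\ge\frac1\zeta.
\]
Starting from the amplitudes $(1,0)$, linear errors can make the final second
amplitude at least
\begin{enumerate}
\item[(i)] $e^{-106\zeta}$, if $\lambda/8\le\mu\le\lambda$;
\item[(ii)] $\frac1{10}\sqrt{\mu/\lambda}$, for any $0<\mu\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=\{k\in I:t_k^2\le\frac12\}$ and $M=\sum_{k\in G}h_k$. The hypotheses give
\[
 \lambda M\ge\frac1\zeta-2\zeta\ge\frac1{2\zeta}.
\]
We apply Lemma~\ref{lem:rotate} with $b_k=b$ on $G$, $b_k=0$ on $I\setminus G$,
and $a_k=t_k^2+b_k^2$. In both cases below $b\le9\zeta$, so that
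$b_k\le\delta_k$.

(i) Choose $b$ with $bM\sqrt{\lambda\mu}=\pi/2$. The angles $\theta_k$ then sum
to $\pi/2$. We have $b\lambda M\le\pi\sqrt2<\frac92$, hence $b\le9\zeta$ and
$\lambda\sum_kh_kb_k^2\le41\zeta$. Since
$\theta_k^2=(h_kb_k^2\lambda)(h_k\mu)$ and $h_k\mu\le\frac12$,
\[
 \varepsilon:=\sum_{k\in I}\bigl(h_ka_k\lambda+\tfrac12\theta_k^2\bigr)
 \le\zeta+41\zeta+11\zeta=53\zeta.
\]
Rotations have norm one, so the product of the step matrices is within
$e^\varepsilon-1$ of the rotation by $\pi/2$. The final second amplitude is
thus at least $2-e^\varepsilon$. The convex function
$e^\varepsilon+e^{-2\varepsilon}$ is at most $2$ at both ends of
$[0,\frac25]$, and $53\zeta<\frac25$. Therefore
$2-e^\varepsilon\ge e^{-2\varepsilon}\ge e^{-106\zeta}$.

(ii) Choose $b$ with $b\lambda M=\frac14$. Then $b\le\zeta/2$ and
$\lambda\sum_kh_ka_k\le2\zeta\le\frac18$. In the coordinates $(\xi,\eta)$, the
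matrix of step \eqref{eq:plane} is within $h_k(a_k+b_k)\lambda$ of the identity.
Every partial product is therefore within $e^{3/8}-1<\frac12$ of the identity.
So $\xi$ stays above half of its initial value $\xi_0=\lambda^{-1/2}$. The
second equation of \eqref{eq:plane} now gives
\[
 \eta_{\mathrm{final}}\ge
 \prod_{k\in I}(1-h_ka_k\mu)\cdot b\lambda M\cdot\frac{\xi_0}{2}
 \ge\frac78\cdot\frac14\cdot\frac{\xi_0}2\ge\frac{\xi_0}{10}.
\]
Multiplying by $\sqrt\mu$ proves the claim.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume \eqref{eq:range}. For finite $N$,
\[
 \omega_N\ge\tfrac18e^{-4800(16+6D)},\qquad
 \sigma_N\ge\tfrac12e^{-4800(16+6D^{\rv})}.
\]
Both bounds hold for $q$ restricted to at most $1+\log_4T_N$ coordinates. If
$N=\infty$ and $D<\infty$, some admissible run on $q$ has $\lim_kq(x_k)>0$.
\end{theorem}

\begin{proof}
We treat the finite and infinite cases together, with $D<\infty$.

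\emph{Step 1: one curvature per block.} Let $\zeta_j$ be the smallest integer
power of two with
\[
 \zeta_j\ge\max\Bigl\{2^{2-j},\ \sup_i2^{-|i-j|}\tau_i\Bigr\}.
\]
Then $\zeta_0=4$, $\zeta_j\ge\tau_j$,
$\zeta_{j+1}/\zeta_j\in\{\frac12,1,2\}$, and
\[
 Z:=\sum_j\zeta_j\le2(8+3D)=16+6D.
\]
Set $\lambda_j=4^{-j}/\zeta_j$. We have $\lambda_0=\frac14$ and
$\lambda_j/\lambda_{j+1}\in\{2,4,8\}$, so the $\lambda_j$ are distinct
eigenvalues of the Hessian of $q$. Call the corresponding coordinate
\emph{mode $j$}. By \eqref{eq:blocks} and \eqref{eq:mass},
\begin{equation}\label{eq:fit}
 \lambda_j\sum_{k\in I_j}h_kt_k^2=\frac{\tau_j^2}{\zeta_j}\le\zeta_j,
 \qquad\text{and}\qquad
 \lambda_j\sum_{k\in I_j}h_k\ge\frac1{\zeta_j}\quad\text{if }j<J.
\end{equation}

\emph{Step 2: the trajectory.} Call $j$ a \emph{transfer index} if $j<J$ and
$\zeta_j\le2^{-9}$. Let $n(j)$ be the first transfer index that is at least $j$,
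or $J$ if there is none. If $J=\infty$, then $\zeta_j\to0$, so $n(j)$ is always
finite. Let $x_0$ be the unit vector of mode $n(0)$. Its amplitude is
\[
 \sqrt{\lambda_{n(0)}}\ge\tfrac12\,8^{-n(0)/2}\ge\tfrac12\,80^{-n(0)}.
\]
At the start of block $j$ we follow the amplitude of mode $n(j)$. All later
modes will be zero at that time. There are three cases.
\begin{itemize}
\item \emph{$j$ is not a transfer index.} Take $d_k=t_k^2g_k$ throughout the
block, a linear error of norm $\delta_k^2\le\delta_k$. Each step multiplies the
amplitude by $1-h_kt_k^2\lambda_{n(j)}$. We have $1-v\ge e^{-2v}$ on
$[0,\frac12]$ and $\lambda_{n(j)}\le\lambda_j$. By \eqref{eq:fit}, every partial
product of these factors is at least $e^{-2\zeta_j}$.
\item \emph{$j$ is a transfer index and $n(j+1)=j+1$.} Apply
Lemma~\ref{lem:transfer}(i) to modes $j$ and $j+1$, with no error on the other
coordinates. Its hypotheses hold by \eqref{eq:fit}. The amplitude that we follow
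is multiplied by at least $e^{-106\zeta_j}$.
\item \emph{$j$ is a transfer index and $n(j+1)=j+1+r$ with $r\ge1$.} Apply
Lemma~\ref{lem:transfer}(ii) in the same way to modes $j$ and $n(j+1)$. The
factor is at least $\frac1{10}8^{-(r+1)/2}\ge80^{-r}$.
\end{itemize}
Whatever remains in an abandoned mode evolves separately and never affects the
later modes.

The $n(0)$ indices skipped at the start, and the $r$ indices skipped in each
occurrence of the third case, are all distinct. Each has $\zeta_j>2^{-9}$, so
there are at most $512Z$ of them. The amplitude that we follow is therefore at
least
\begin{equation}\label{eq:amp}
 \tfrac12\,80^{-512Z}e^{-106Z}\ge\tfrac12e^{-2400Z}
\end{equation}
at the start of each block and, if $J<\infty$, after each step of block $J$.

For finite $N$ this gives $q(x_N)\ge\frac18e^{-4800Z}$ with $\|x_0\|=1$. Only
$J+1\le1+\log_4T_N$ coordinates are involved. For $N=\infty$, the bound
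\eqref{eq:amp} holds at infinitely many iterations. As $q(x_k)$ is nonincreasing
by Lemma~\ref{lem:descent}, its limit is positive.

\emph{Step 3: reversing time.} Let $N$ be finite, and apply Steps 1 and 2 to the
reversed list. Let $B^2$ be the Hessian on the coordinates used, and let
$E_0',\dots,E_{N-1}'$ be the error operators. The amplitudes are multiplied by
\[
 \Phi=M_{N-1}\cdots M_0,\qquad M_k=I-h_{N-1-k}B(I+E_k')B.
\]
Since the initial amplitudes are $Bx_0$ with $\|x_0\|=1$, the bound
\eqref{eq:amp} shows that $\|\Phi B\|\ge\frac12e^{-2400(16+6D^{\rv})}$.

For the original list use the errors $E_k=(E'_{N-1-k})^\top$, whose norms are at
most $\delta_k$. The amplitudes now satisfy $y_N=\Phi^\top y_0$, and the
gradient is $\nabla q(x_N)=By_N$. As $B$ is invertible, $y_0$ is arbitrary, and
\[
 \sigma_N\ge\max_{y_0\ne0}\frac{\|B\Phi^\top y_0\|^2}{\frac12\|y_0\|^2}
 =2\|\Phi B\|^2.\qedhere
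\]
\end{proof}

\begin{remark}
For methods with exact gradients, reversing time is known to exchange guarantees
on the objective with guarantees on the gradient norm \cite{KOPR}. Step 3 applies
this idea to the errors.
\end{remark}

\subsection{Convergence thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds for finite $N$ follow from Theorems~\ref{thm:upper}
and~\ref{thm:lower}, with Lemma~\ref{lem:HD} applied to the list and to its
reversal. They show that (a) implies (b). Clearly (b) implies (c), and (c)
implies (d). If (a) fails, then $D<\infty$ for $N=\infty$ by
Lemma~\ref{lem:HD}, and (d) fails by Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{eq:range} and $\inf_kh_k>0$. Let
$\bar\delta_n=\frac1n\sum_{k<n}\delta_k$. Then
\[
 \beta_N\to0\iff\sum_k(1-\delta_k)=\infty,\qquad
 \omega_N\to0\iff\sum_{n\ge1}\frac{\sqrt{1-\bar\delta_n}}{n}=\infty.
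\]
If in addition $(\delta_k)$ is nondecreasing, then
\[
 \omega_N\to0\iff\sum_{k\ge1}\frac{\sqrt{1-\delta_k}}{k}=\infty,\qquad
 \sigma_N\to0\iff(1-\delta_k)\log^2k\to\infty.
\]
\end{corollary}

\begin{proof}
Put $\epsilon_k=1-\delta_k$, so that $\epsilon_k\le t_k^2\le2\epsilon_k$.
Summing Lemma~\ref{lem:descent} gives $\beta_N\le4/A_N$. Conversely, take
$f(x)=\lambda x^2/2$ with $\lambda=1/(2+2A_N)$, $x_0=1$ and $d_k=t_k^2g_k$. Then
$x_k\ge1-\lambda A_N\ge\frac12$ for $k\le N$, so $\beta_N\ge1/(4+4A_N)$. This
proves the first equivalence.

Up to factors that depend only on $\inf_kh_k$, the quantities $H_N$ and
$H_N^{\rv}$ are equal to
\[
 U_N=\sum_{n=1}^Nn^{-3/2}\Bigl(\sum_{k=0}^{n-1}\epsilon_k\Bigr)^{1/2}
 \quad\text{and}\quad
 U_N^{\rv}=\sum_{n=1}^Nn^{-3/2}\Bigl(\sum_{k=N-n}^{N-1}\epsilon_k\Bigr)^{1/2}.
\]
The second equivalence now follows from Theorem~\ref{thm:main}.

Let $(\epsilon_k)$ be nonincreasing. Then
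\[
 \sqrt{n\epsilon_n}\le\Bigl(\sum_{k<n}\epsilon_k\Bigr)^{1/2}
 \le\sum_{i\ge0:\,2^i\le n}\sqrt{2^i\epsilon_{2^i-1}}.
\]
So $U_\infty$ lies between $\sum_n\sqrt{\epsilon_n}/n$ and a constant multiple
of $\sum_i\sqrt{\epsilon_{2^i-1}}$. These two series converge together by Cauchy
condensation, which gives the third equivalence. Splitting $U_N^{\rv}$ at
$n=N/2$ gives
\[
 \sqrt{\epsilon_N}\log N\le U_N^{\rv}
 \le\sqrt{\epsilon_{\lfloor N/2\rfloor}}\,(1+\log N)+1,
\]
and the last equivalence follows.
\end{proof}

\begin{remark}[Two examples with $h_k=1$]
If $1-\delta_k=(\log(k+3))^{-p}$ with $p>0$, convergence of the objective is
guaranteed exactly for $p\le2$, and $\sigma_N\to0$ exactly for $p<2$. For every
$p$, however, $\beta_N=O(\log^pN/N)$.

Suppose next that about $n/\log^3n$ of the first $n$ gradients are exact, and
that the others have level $1-2^{-k}$. The method can still stall on $q$,
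although it takes infinitely many exact gradient steps and never increases the
objective.
\end{remark}

\begin{remark}[Role of the dimension]
If $A_\infty=\infty$, Lemma~\ref{lem:descent} gives $\liminf_k\|g_k\|=0$. Since
$f_k-f_*\le\|g_k\|\|x_k-x_*\|$ and $f_k$ is nonincreasing, every bounded run is
then minimizing. A stalled run must be unbounded, which is possible on $q$
because its sublevel sets are unbounded. In finite dimension the same effect
appears in the worst-case rate, with $O(\log N)$ coordinates for $N$ steps.
\end{remark}

\section{Other stepsizes and other methods}\label{sec:other}

\subsection{No stepsize rule helps when the levels are nondecreasing}

We now drop \eqref{eq:range}. The stepsize $h_k$ may be any real number, chosen
after $d_k$ has been revealed and with full knowledge of $f$. This includes long
steps and exact line search. Let $Q$ be the direct sum of countably many copies
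of $q$. Its Hessian has an orthonormal basis of eigenvectors in which each
eigenvalue $2^{-i}$, $i\ge0$, occurs infinitely often.

\begin{theorem}\label{thm:rule}
Let $(\delta_k)$ be nondecreasing, with
$\sum_{k\ge1}\sqrt{1-\delta_k}/k<\infty$. There are a point $x_0$, a constant
$c_0>0$, and a way of choosing an admissible $d_k$ from $x_0,\dots,x_k$, such
that Algorithm~\ref{alg} applied to $Q$ satisfies $Q(x_k)\ge c_0$ for all $k$,
whatever real stepsizes are used.
\end{theorem}

When the series diverges, $h_k=1$ already works by Corollary~\ref{cor}. The
constant stepsize thus tolerates every nondecreasing sequence of levels that any
stepsize rule tolerates.

\begin{proof}
We build a potential comparable to $Q$ that hardly decreases anywhere on the
line $x_k+\mathbb Rd_k$.

\emph{Initialization.} By Cauchy condensation, $\sum_it_{2^i}<\infty$, and in
particular $t_k\to0$. By dominated convergence we can fix $K$ such that
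$t_K^2\le\frac1{28}$ and the numbers
\[
 \kappa_i=11\,t_{K+2^i}\quad(i\ge0)\qquad\text{satisfy}\qquad
 \sum_i\kappa_i\le\tfrac12.
\]
Let $x_0$ be a sum of $K+1$ basis vectors with eigenvalues $1,\dots,2^{-K}$.
Return exact gradients for $k<K$. For $k\le K$ we then have
\[
 2Q(x_k)=\sum_{i=0}^K2^{-i}P(2^{-i})^2
\]
for a polynomial $P$ of degree at most $K$ with $P(0)=1$. The right-hand side is
the square of a norm on the polynomials of degree at most $K$. It is therefore
bounded below by a positive constant that depends only on $K$.

\emph{The potential.} A \emph{pair of order $i$} consists of two basis vectors
with eigenvalues $\lambda=2^{-i}$ and $\lambda/2$. From iteration $K$ on, we keep
a finite family of disjoint pairs that covers the support of $x_k$. The
amplitudes $y=(y_1,y_2)$ of each pair will satisfy
\begin{equation}\label{eq:cone}
 |y_2|\le|y_1|/2.
\end{equation}
At iteration $K$ we achieve this by matching each of the $K+1$ basis vectors with
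an unused second vector. Put $w_i=1+2\sum_{j<i}\kappa_j\in[1,2]$. A pair of order
$i$ has the potential
\[
 V=w_i(y_1^2+y_2^2)+\kappa_iy_1y_2.
\]
This is a convex quadratic with $\frac34\|y\|^2\le V\le\frac94\|y\|^2$. In the
original coordinates of the pair, the gradients of $Q$ and $V$ are
\[
 g=\sqrt\lambda\Bigl(y_1,\frac{y_2}{\sqrt2}\Bigr),\qquad
 \nabla V=\sqrt\lambda\Bigl(2w_iy_1+\kappa_iy_2,\
 \frac{2w_iy_2+\kappa_iy_1}{\sqrt2}\Bigr).
\]
Thus $\|g\|\le\sqrt\lambda\|y\|$ and $\|\nabla V\|\le\frac92\sqrt\lambda\|y\|$.

\emph{The direction.} At iteration $k=K+m$, the vector $d_k$ is the sum of one
contribution $d$ from each pair with $y\ne0$.

If $2^i\le m$, let $d$ be the projection of $g$ onto the line orthogonal to
$\nabla V$ in the plane of the pair. By \eqref{eq:cone},
$y_1^2-y_2^2\ge\frac35\|y\|^2$. The sine of the angle between $g$ and $\nabla V$
is therefore
\[
 \frac{\lambda\kappa_i(y_1^2-y_2^2)}{\sqrt2\,\|g\|\|\nabla V\|}
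 \ge\frac{3/5}{(9/2)\sqrt2}\,\kappa_i\ge\frac{\kappa_i}{11}
 =t_{K+2^i}\ge t_k.
\]
This means that $\|d-g\|\le\delta_k\|g\|$. Since $V$ is convex and
$d\perp\nabla V$, no step along $d$ decreases $V$.

If $2^i>m$, take an unused basis vector $e$ with eigenvalue $1$ and set
\[
 d=t_k^2g+t_k\delta_k\|g\|e.
\]
Then $\|d-g\|=\delta_k\|g\|$. Make $e$ the first vector of a new pair of order
$0$, with an unused second vector. For any real $h$, the sum of the potentials of
these two pairs changes by at least
\[
 -ht_k^2\ip{\nabla V}{g}+h^2t_k^2\delta_k^2\|g\|^2
 \ge-\frac{t_k^2\|\nabla V\|^2}{4\delta_k^2}
 \ge-\frac{14\,t_k^2}{m+1}\,V.
\]
Here we used $\|\nabla V\|^2\le27\lambda V$, $\delta_k^2\ge\frac12$ and
$\lambda\le1/(m+1)$.

The errors of different pairs lie in orthogonal subspaces, so $d_k$ is
admissible.

\emph{Restoring \eqref{eq:cone}.} Suppose that, after the step, a pair of order
$i$ has $|y_2|>|y_1|/2$. Using two unused basis vectors, split it into a pair of
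order $i$ with amplitudes $(y_1,0)$ and a pair of order $i+1$ with amplitudes
$(y_2,0)$. The iterate is unchanged, and the potential changes by
$2\kappa_iy_2^2-\kappa_iy_1y_2\ge0$.

\emph{Conclusion.} The total potential $\mathcal V_k$ satisfies
\[
 \mathcal V_{K+m+1}\ge\Bigl(1-\frac{14\,t_{K+m}^2}{m+1}\Bigr)\mathcal V_{K+m}.
\]
Each factor is at least $\frac12$, and
$\sum_mt_{K+m}^2/(m+1)\le\sum_mt_m/(m+1)<\infty$. The infinite product is
therefore positive. Since $\mathcal V_K\ge2Q(x_K)$ and
$Q(x_k)\ge\frac29\mathcal V_k$, the theorem follows.
\end{proof}

\subsection{The threshold for arbitrary deterministic methods}

The logarithmic threshold can be passed by leaving the line $x_k+\mathbb Rd_k$.
A \emph{deterministic method} computes $x_k$ in any way from $x_0$,
$d_0,\dots,d_{k-1}$, $L$, the levels and the horizon. The upper bound below uses
anchoring in the sense of Halpern \cite{Halpern}. For a constant level, a rate of
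this order already appears in \cite{LongTails}. The lower bound adapts the
resisting oracle of Nemirovsky and Yudin \cite{NY}.

\begin{theorem}\label{thm:any}
Let $\delta_k\in[0,1)$ be arbitrary, and let
$\Gamma_k=1+\sum_{i<k}(1-\delta_i^2)$.
\begin{enumerate}
\item[(i)] The method
\[
 x_{k+1}=(1-\alpha_k)\Bigl(x_k-\frac{d_k}{2L}\Bigr)+\alpha_kx_0,\qquad
 \alpha_k=1-\frac{\Gamma_k^2}{\Gamma_{k+1}^2},
\]
satisfies $f(x_N)-f_*\le18L\|x_0-x_*\|^2/\Gamma_N$ for all $N$.
\item[(ii)] If $\sum_k(1-\delta_k)<\infty$, there are $K$ and $c_1>0$, depending
only on the levels, with the following property. For every $N\ge K$ and every
deterministic method, some $1$-smooth convex quadratic on $\mathbb R^{2N+2}$ and
some admissible directions give $f(x_N)-f_*\ge c_1\|x_0-x_*\|^2>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $R=\|x_0-x_*\|$ and $v=\frac{\alpha_k}{1-\alpha_k}(x_0-x_*)$. Then
$\|v\|\le3t_k^2R/\Gamma_k$ and
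\[
 x_{k+1}=(1-\alpha_k)\bigl(x_k-\tfrac12d_k+v\bigr)+\alpha_kx_*.
\]
Smoothness and \eqref{eq:error2} give
\begin{align*}
 f\bigl(x_k-\tfrac12d_k+v\bigr)
 &\le f_k-\tfrac12\ip{g_k}{d_k}+\tfrac14\|d_k\|^2+\ip{g_k}{v}+\|v\|^2\\
 &\le f_k-\tfrac14t_k^2\|g_k\|^2+\|g_k\|\|v\|+\|v\|^2
 \le f_k+\frac{2\|v\|^2}{t_k^2}.
\end{align*}
By convexity,
$\Gamma_{k+1}^2(f_{k+1}-f_*)\le\Gamma_k^2(f_k-f_*)+18t_k^2R^2$. Summing over $k$
and using $f_0-f_*\le R^2/2$ proves the claim.

(ii) Fix $K\ge1$ with $\sum_{k\ge K}t_k^2\le\frac14$, and take $x_0=0$. When the
method has produced $x_k$, for $0\le k\le N$, choose a unit vector $e_k$
orthogonal to $x_0,\dots,x_k$ and to $e_0,\dots,e_{k-1}$. At the end, define the
orthonormal vectors
\[
 v_i=e_i\quad(i<K),\qquad
 v_K=\sum_{k=K}^{N-1}t_ke_k+\Bigl(1-\sum_{k=K}^{N-1}t_k^2\Bigr)^{1/2}e_N,
\]
and the function
\[
 f(x)=\tfrac14\|x\|^2-\tfrac18\sum_{i<K}\ip{v_i}{x}\ip{v_{i+1}}{x}-\ip{v_0}{x}.
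\]
Its Hessian has spectrum in $[\frac14,\frac34]$. We must give admissible
directions $d_k$ that do not depend on $e_{k+1},\dots,e_N$. Note that all the
numbers $\ip{v_i}{x_k}$ are known at iteration $k$, because $x_k\perp e_j$ for
$j\ge k$.

For $k<K$, the gradient $g_k$ involves only $x_k$ and $e_0,\dots,e_k$, and we
return it. For $K\le k<N$, its only term that is not yet known is
$-\gamma v_K$, where $\gamma=\frac18\ip{v_{K-1}}{x_k}$. Define $d_k$ by replacing
$v_K$ in this term with $\sum_{j=K}^kt_je_j$. The error $r=g_k-d_k$ lies in the
span of $e_{k+1},\dots,e_N$, so it is orthogonal to $d_k$. Moreover,
\[
 \|r\|\le|\gamma|\delta_k,\qquad\|d_k\|\ge|\ip{d_k}{e_k}|=|\gamma|t_k.
\]
Hence $t_k^2\|r\|^2\le\delta_k^2\|d_k\|^2$. Adding $\delta_k^2\|r\|^2$ to both
sides gives $\|r\|^2\le\delta_k^2\|g_k\|^2$, so $d_k$ is admissible.

The minimizer is $x_*=\sum_{i\le K}\xi_iv_i$, where
$\xi=2\sum_{m\ge0}(W/4)^m(1,0,\dots,0)^\top$ and $W$ is the adjacency matrix of
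the path on $\{0,\dots,K\}$. Thus $\|x_*\|\le4$ and $\xi_K\ge2\cdot4^{-K}$. Since
$x_N\perp e_N$,
\[
 f(x_N)-f_*\ge\tfrac18\ip{x_*}{e_N}^2\ge\tfrac38\,16^{-K}
 \ge16^{-K-2}\|x_0-x_*\|^2.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how far the tolerance of gradient descent to relative errors
extends beyond the constant levels of \cite{VG}. For stepsizes in the range
\eqref{eq:range}, the objective values converge to the minimum on all smooth
convex problems exactly when $H_\infty=\infty$, and the single quadratic $q$
decides the question. For nondecreasing levels, the condition
$\sum_k\sqrt{1-\delta_k}/k=\infty$ cannot be weakened by any choice of
stepsizes. Anchoring weakens it to $\sum_k(1-\delta_k)=\infty$, and no
deterministic method has a vanishing worst case beyond that.

Several questions remain. Our constants are crude, and Theorem~\ref{thm:main}
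identifies $\log(1/\omega_N)$ and $\log(1/\sigma_N)$ only up to absolute
multiplicative and additive constants. For levels that are not monotone, a
stepsize rule can discard the poor gradients, and we have not characterized the
sequences that the best rule tolerates. Randomized methods are not covered by
Theorem~\ref{thm:any}(ii).

\end{document}
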